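\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{url}

\floatstyle{plain}
\newfloat{protocol}{t}{lop}[section]
\floatname{protocol}{Protocol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\req}{\ensuremath{\langle\mathit{req}\rangle}}
\newcommand{\drop}{\ensuremath{\langle\mathit{drop}\rangle}}
\newcommand{\cand}{\mathit{candidate}}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\THEN}{$\;\longrightarrow\;$}

\title{A Direct Proof for Distributed Greedy Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hoepman~\cite{Hoe04} gives a protocol for reliable asynchronous networks that
finds a matching of at least half the maximum weight in $O(|E|)$ time, provided
ties between edge weights are broken consistently. His proof turns each run
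into a run of a sequential algorithm, and then quotes the analysis of that
algorithm. We prove the same theorem for the same protocol directly. The proof
rests on a three-line table of the messages sent by a single node, and needs no
simulation and no external result.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple undirected graph in which each edge $(u,v)$
has a weight $w(u,v)>0$. A \emph{matching} is a set $M$ of pairwise disjoint
edges, and $w(M)$ is their total weight. We write $M^*(G)$ for a matching of
largest weight.

Sequentially, one obtains at least half of $w(M^*(G))$ by repeatedly taking the
heaviest available edge~\cite{Avi83}. By a lemma of Preis~\cite{Pre99}, it is
enough to take an edge that is heaviest among the available edges it touches.

Hoepman~\cite{Hoe04} made this rule into a deterministic asynchronous protocol
with the same guarantee, running in $O(|E|)$ time. His proof, the simplest
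earlier one known to us, orders the moments at which pairs of nodes match and
attaches a residual graph to each. Five propositions bound the messages,
establish termination, and relate these graphs to the local variables. An
induction then produces a sequential run with the same output, and Preis's
lemma supplies the bound.

Manne and Bisseling~\cite{MB07} and Birn \textit{et al.}~\cite{BOS13} developed
parallel versions, which also take their approximation ratio from Preis. Manne
and Mjelde~\cite{MM07} gave a self-stabilising algorithm with the same ratio,
and Georgiadis and Papatriantafilou~\cite{GP13} extended the protocol to
many-to-many matchings. Greedy matchings can also be viewed as stable
matchings~\cite{MNLH16}, for which Anshelevich \textit{et al.}~\cite{ADN13}
prove the factor $2$. To apply that result to the protocol, one must still show
that every run terminates and that its outputs form a stable matching.

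In this paper we prove Hoepman's theorem without comparing the protocol to any
other algorithm. We tabulate what one node has sent to a neighbour, and read
the table backwards at the end of the run. A request shows that the two nodes
agree. Silence leads to a heavier edge, which rules out deadlock. A drop shows
that its sender still holds on to the edge and has chosen a heavier one, which
gives the factor $2$. The ordered matching events, the residual graphs, the
simulation and Preis's lemma all disappear.

Some ingredients are standard. Reasoning about a state in which nothing can
move is customary in self-stabilisation, as in~\cite{MM07}. That symmetric
weights prevent cyclic waiting is also known; compare~\cite{GP13}. Our closing
summation is the folklore duality argument for the greedy matching (set as an
exercise in~\cite{You06}). What we add is the table, and the observation that
it supplies the hypotheses of these arguments straight from the code.

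\section{The distributed greedy algorithm}

We use the model of~\cite{Hoe04}. The graph $G$ is the network, and each node
$v$ knows its set of neighbours $\Gamma(v)$ and the weights of its edges. Every
node eventually starts. Every message is received exactly once, after a finite
but arbitrary delay, unless its addressee stops first. Time is measured in the
usual way: the clock starts when the last node does, a message takes at most
one unit, and local computation is free.

As in~\cite{Hoe04}, equal weights are told apart by node identities, say by
comparing the triples $(w(u,v),\max(u,v),\min(u,v))$ lexicographically. The
words \emph{heavier} and \emph{heaviest} refer to the resulting strict total
order on $E$. For $N\subseteq\Gamma(v)$, let $\cand(v,N)$ be the $u\in N$ for
which $(v,u)$ is heaviest, or $\bot$ if $N$ is empty.

\begin{protocol}
\begin{tabbing}
$R:=\emptyset$; \ $N:=\Gamma(v)$; \ $c:=\cand(v,N)$\\
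\kw{if} $c\neq\bot$ \THEN \kw{send} \req{} \kw{to} $c$\\
\kw{while} $N\neq\emptyset$\\
\kw{do} \= \kw{receive} $m$ \kw{from} $u$\\
 \> \kw{if} $m=\req$ \THEN $R:=R\cup\{u\}$\\
 \> \kw{if} $m=\drop$ \THEN \= $N:=N\setminus\{u\}$\\
 \> \> \kw{if} $u=c$ \THEN \= $c:=\cand(v,N)$\\
 \> \> \> \kw{if} $c\neq\bot$ \THEN \kw{send} \req{} \kw{to} $c$\\
 \> \kw{if} $c\in R$ \THEN \> \kw{forall} $x\in N\setminus\{c\}$
      \kw{send} \drop{} \kw{to} $x$\\
 \> \> \kw{stop}\\
\kw{stop}
\end{tabbing}
\caption{Hoepman's protocol, as executed by node $v$.}
\label{prot}
\end{protocol}

In protocol~\ref{prot}, a node sends a request to its \emph{candidate} $c$, and
moves on only if that candidate drops it. Once it holds a request from its
candidate, it drops the other members of $N$ and stops. (At this point the
original sets $N:=\emptyset$, merely to leave the loop. We write \kw{stop} and
keep $N$ as it is, which changes no message and no output.) With subscripts
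indicating the owner of a variable, the output is the set of edges
\[
  M(G)=\{(v,c_v) : v\in V,\ c_v\neq\bot\}
\]
at the end of the run.

\subsection{Proof of correctness}

A \emph{step} of a node begins when it starts or receives a message, and lasts
until it next waits for a message or stops. A node that has not stopped is
\emph{running}. The first proposition concerns a single node, and holds
whatever its neighbours do.

\begin{proposition}
\label{prop-local}
After each step of a node $v$, the following hold.
\begin{enumerate}
\item[(a)] $N_v$ is the set of neighbours from which $v$ has received no
\drop, and $c_v=\cand(v,N_v)$.
\item[(b)] Node $v$ has stopped if and only if $c_v=\bot$ or $v$ has received
a \req{} from $c_v$.
\item[(c)] All that $v$ has sent to a neighbour $u$ is given by this table.
\begin{center}
\upshape
\begin{tabular}{l|l}
$u=c_v$ & one \req\\
$u\in N_v\setminus\{c_v\}$ & nothing if $v$ is running, one \drop{} otherwise\\
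$u\notin N_v$ & nothing, or one \req
\end{tabular}
\end{center}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The set $N_v$ changes only by losing the sender of a received \drop. This
affects $\cand(v,N_v)$ only if the sender is $c_v$, and then $c_v$ is
recomputed.

(b) A step ends in \kw{stop} exactly if $N_v=\emptyset$ or $c_v\in R_v$, and
$R_v$ records all requests received.

(c) A \req{} goes to $u$ exactly when $u$ becomes the candidate, which it then
remains unless it leaves $N_v$ for good. Drops are sent only on stopping, one
to each member of $N_v\setminus\{c_v\}$, and no variable changes afterwards.
\end{proof}

Below, (a), (b) and (c) refer to this proposition. By (c), at most $2|E|$
messages are sent. Each step of a node after its first consumes one, so every
run is finite. At the end of the run, any node that is still running has
received everything that was sent to it.

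\begin{proposition}
\label{prop-end}
At the end of a run all nodes have stopped, and $c_v=u\neq\bot$ implies
$c_u=v$.
\end{proposition}

\begin{proof}
Let $c_v=u\neq\bot$. By (c), $v$ has sent no \drop{} to $u$, so $v\in N_u$ by
(a). What $u$ has sent to $v$ is therefore given by the first two rows of the
table for $u$.

If $v$ has stopped, then $u$ has sent it a \req{} by (b). Hence $c_u=v$.

If $v$ is running, it has received from $u$ no \drop{} by (a), and no \req{} by
(b). So $u$ has sent it nothing. Hence $u$ is running and
$v\in N_u\setminus\{c_u\}$, so that $(u,c_u)$ is heavier than $(v,c_v)$.

Every running node has a candidate by (b). If there were any, the previous
paragraph would be absurd for one whose edge $(v,c_v)$ is heaviest. So all
nodes have stopped.
\end{proof}

We now obtain Theorem~2.7 of~\cite{Hoe04} (where the inequality is misprinted
as~$\le$).

\begin{theorem}[Hoepman]
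In the model above, every run of protocol~\ref{prot} on any weighted graph
$G=(V,E)$ terminates at all nodes within time $2|E|$, using at most $2|E|$
messages. Its output is a matching $M(G)$ with
$w(M(G))\ge\frac12 w(M^*(G))$.
\end{theorem}

\begin{proof}
By proposition~\ref{prop-end}, all nodes stop and $M(G)$ is a matching, each
edge of which is chosen by both its endpoints. At the end of the run put
$y_v=w(v,c_v)$, or $y_v=0$ if $c_v=\bot$.

Consider any edge $(u,v)$. If $u\in N_v$, then $w(u,v)\le y_v$ by (a).
Otherwise $u$ has sent a \drop{} to $v$. Then $v\in N_u$ by (c), and so
$w(u,v)\le y_u$. As the edges of $M^*(G)$ are disjoint,
\[
  w(M^*(G))\;\le\sum_{(u,v)\in M^*(G)}(y_u+y_v)
           \;\le\;\sum_{v\in V}y_v\;=\;2\,w(M(G)).
\]

The messages were counted above. Once all nodes have started, each step
receives a message sent in an earlier step, and so comes at most one time unit
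after the preceding step of the run. There are at most $2|E|$ such steps.
\end{proof}

The $O(|V|)$ form of the time bound, quoted for instance in~\cite{LPP15},
follows as well. Suppose no node stops in the interval $(t,t+2]$, where
$t\ge0$. Then no \drop{} is sent in it. So during $(t+1,t+2]$ no \drop{} is
received, and hence nothing is sent. The run is thus over at time $t+2$, and by
proposition~\ref{prop-end} all nodes had stopped by time $t$. Until all have
stopped, then, some node stops in every two units of time, and the run takes at
most $2|V|$.

\section{Conclusions}

Termination, agreement, the message count and the factor $2$ of Hoepman's
protocol all follow from a description of the messages of one node. In
particular, the factor $2$ does not require knowing that the output is a greedy
matching. It holds because no edge has a \drop{} received at both ends.

Consistent tie-breaking is needed only in the last paragraph of the proof of
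proposition~\ref{prop-end}. That paragraph also justifies a step left implicit
in~\cite[Proposition~2.5]{Hoe04}, namely that the neighbour a node is waiting
for does not itself wait forever. The assumption cannot be removed: in a
triangle with equal weights where each node prefers its clockwise neighbour,
all three nodes send one request and never stop.

\end{document}
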